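# The Lagrangian continuation path of a random quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian smoothing minimizes $\operatorname{trace}(AXBX^T+\mu XX^T)$ over doubly stochastic matrices while $\mu$ decreases. We describe the global minimizers of these subproblems as $n\to\infty$, for $\mu=t\sqrt{n\ln n}$ with $t$ bounded. The matrices $A,B$ are independent and symmetric, with zero diagonal and i.i.d. standardized sub-Gaussian entries. We find the limiting optimal value in closed form and show that the Lagrangian bound is asymptotically tight if and only if $t\le3-2\sqrt2$. Above this threshold, a minimizer is close to a partial permutation matrix, minimizers at different fixed values of $t$ are asymptotically orthogonal, and no continuous path stays nearly optimal. Asymptotically, no permutation is a KKT point for $t>2-\sqrt2$, and this constant is sharp for approximate KKT points. Finally, for fixed $\alpha\in(0,1]$, the worst $\lceil\alpha n\rceil$-surface solution attains the fraction $1/\sqrt{2-\alpha}$ of the optimum.

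*Keywords:* Quadratic assignment problem; Lagrangian smoothing; Random instances; KKT; Overlap gap

## 1. Introduction

Let $\Pi_n$ be the set of $n\times n$ permutation matrices and $P_n$ its convex hull. The quadratic assignment problem (QAP) asks for the minimum of $f(X)=\operatorname{trace}(AXBX^T)$ over $\Pi_n$. Xia's Lagrangian smoothing algorithm LagSA [16] treats it through the subproblems

$$QAP(\mu):\qquad \min_{X\in P_n}\ PL(X;\mu)=f(X)+\mu\operatorname{trace}(XX^T). \tag{1.1}$$

It starts where (1.1) is convex, decreases $\mu$, and stops at a permutation that is a KKT point of the current subproblem. Related schemes appear in [5,17]. For each $\mu$, the number $\min PL(\cdot\,;\mu)-n\mu$ is a lower bound for QAP, and it is exact once (1.1) is concave.

Continuation rests on the expectation that the solution of one subproblem is a good starting point for the next. This raises a question. *What do the minimizers of (1.1) look like between the convex and the concave range, and do they form a path that can be followed?*

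We answer it for the random instances defined in Section 2. For these, the convexity and concavity thresholds of [16] are $\pm(4+o(1))n$, because the extreme eigenvalues of $A$ and $B$ are $\pm(2+o(1))\sqrt n$. The passage from fractional to integral solutions takes place on the much smaller scale $\mu=t\sqrt{n\ln n}$. With probability tending to one, the following holds.

1. A minimizer consists of about $s(t)n$ entries near one and a diffuse remainder, where $s(t)$ is explicit. The Lagrangian gap closes asymptotically at the *positive* value $t_c=3-2\sqrt2$ (Theorem 3.2).
2. Two nearly optimal points are either nearly equal or nearly orthogonal (Theorem 4.1). Hence no path of near-minimizers crosses any fixed interval of parameters above $t_c$ (Corollary 4.1).
3. If LagSA stops at $t$, then $t\le2-\sqrt2+o(1)$, and its output attains at least the fraction $(\sqrt2+t)/2-o(1)$ of the optimum (Theorem 5.1). We also determine the worst $q$-surface solution, in the sense of [16], for $q$ proportional to $n$ (Theorem 5.2).

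Earlier work on random QAP concerns permutations. Frenk et al. [7] showed that, for data with positive means, all permutations have asymptotically the same cost. At the next order, the Gaussian optimum $-(2+o(1))n^{3/2}\sqrt{\ln n}$ corresponds to the detection threshold of Wu et al. [15]. For independent Erdős–Rényi graphs of density $\sqrt{\ln n/n}\ll p\ll1$, Du et al. [4] found the optimum, an overlap gap among good permutations, and the ratio $\sqrt{8/9}$ for online algorithms. Convex relaxations over $P_n$ have been analyzed for correlated data [10]. To our knowledge, the value and the minimizers of the nonconvex problems (1.1) have not been determined before.

Some of the phenomena have counterparts in spin glasses. Sellke [13] proved that near-optima over the cube are near corners, which parallels our case $t=0$. Our orthogonality result parallels temperature chaos [1], and its use as an obstruction follows the overlap gap method [8]. Our upper bound adapts the level-by-level estimate for the generalized random energy model [2].

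Section 2 contains the probabilistic tools. Section 3 solves the subproblems, Section 4 compares their solutions, and Section 5 treats the returned permutation. Section 6 discusses extensions and limitations.

**Notation.** Put $N=n\ln n$ and $\sigma=\sqrt N$. We use the normalized quantities

$$\langle X,Y\rangle=\tfrac1n\operatorname{trace}(XY^T),\qquad \|X\|^2=\langle X,X\rangle,\qquad |X|=\tfrac1n\sum_{i,j}X_{ij}.$$

The entrywise product is $X\circ Y$, and $X^{\circ4}$ is the entrywise fourth power. A *substochastic* matrix is a nonnegative matrix with all row and column sums at most one. A *partial permutation* is a substochastic 0–1 matrix. For $X\in P_n$, the partial permutation $[X]$ has its ones where $X_{ij}>1/2$. "W.h.p." means with probability tending to one. Error terms are uniform over the objects being quantified.

## 2. Random instances and basic estimates

Throughout, $A$ and $B$ are independent symmetric matrices with zero diagonal. The entries of each above the diagonal are i.i.d., with a fixed sub-Gaussian law of mean zero and variance one. Define the symmetric bilinear form

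$$F(X,Y)=-\frac{\operatorname{trace}(AXBY^T)}{n\sigma},\qquad F(X)=F(X,X).$$

Solving $QAP(t\sigma)$ is the same as maximizing over $P_n$ the function

$$L_t(X)=F(X)+t(1-\|X\|^2)=-\frac{PL(X;t\sigma)-nt\sigma}{n\sigma}. \tag{2.1}$$

Let $K$ be a constant. A *form* is an expression $Z=\sum_{l\le K}c_lF(X_l,Y_l)$ with $|c_l|\le K$. Here $X_l,Y_l$ are deterministic nonnegative matrices of norm at most $K$, with row and column sums at most $\ln^2n$. Extend

$$v\big(F(X,Y),F(X',Y')\big)=\langle X,X'\rangle\langle Y,Y'\rangle+\langle X,Y'\rangle\langle Y,X'\rangle$$

bilinearly to forms, and put $v(Z)=v(Z,Z)$. In particular, $v(F(X),F(X'))=2\langle X,X'\rangle^2$. We write $\mathbb E_B$ for expectation given $A$.

**Lemma 2.1.** *For any family of $e^{O(N)}$ forms, w.h.p. $A$ has the following properties. The coefficient of each entry of $B$ in each form is $O(\ln^5n/(n\sigma))$, and*

$$N\,\mathbb E_B ZZ'=v(Z,Z')+o(1)$$

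*for all $Z,Z'$ in the family.*

**Proof.** W.h.p. all $|A_{ij}|\le\ln n$. The entries of $Y_l^TAX_l$ are then at most $\ln^5n$ in absolute value, which gives the first property.

By polarization it suffices to prove the second for $Z=Z'$. Write $n\sigma Z=\xi^TM\eta$, where $\xi,\eta$ list the entries of $A,B$ above the diagonal. Since $X_l,Y_l$ have spectral norm at most $\ln^2n$, we have $\|M\|_{op}=O(\ln^4n)$.

Expand $\|M\|_F^2=\mathbb E(n\sigma Z)^2$ using

$$\mathbb EA_{ik}A_{i'k'}=\delta_{ii'}\delta_{kk'}+\delta_{ik'}\delta_{ki'}-2\delta_{ik}\delta_{ii'}\delta_{kk'}$$

and the same formula for $B$. Each pair of terms of $Z$ produces nine sums. Those taking the first summand for both matrices, or the second for both, add up to $n^2v(Z)$. In each of the other seven, the four matrix entries are connected by shared indices, so the sum is $O(n\ln^8n)$. Thus $\|M\|_F^2=n^2(v(Z)+o(1))$.

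The Hanson–Wright inequality [14, Theorem 6.2.1] states that

$$\Pr\big(|\xi^TS\xi-\operatorname{trace}S|>x\big)\le2\exp\big(-c\min\{x^2/\|S\|_F^2,\ x/\|S\|_{op}\}\big).$$

For $S=MM^T$ and $x=n^{7/4}$, the right side is eventually below $\exp(-n^{4/3})$. Since $N\mathbb E_BZ^2=\xi^TS\xi/n^2$, a union bound finishes the proof. □

**Lemma 2.2.** *Let $(Z_\tau)$ be a family of $e^{O(N)}$ forms, with weights $h_\tau$ satisfying $\sum_\tau e^{-Nh_\tau}\le e^{o(N)}$. For every $\varepsilon>0$, w.h.p.*

$$Z_\tau\le\tfrac12v(Z_\tau)+h_\tau+\varepsilon\qquad\text{for all }\tau.$$

**Proof.** Fix $A$ as in Lemma 2.1. The coefficients of $NZ_\tau$ are $o(1)$, and $\ln\mathbb Ee^{xB_{12}}=(\frac12+O(x))x^2$ near zero. Hence $\mathbb E_Be^{NZ_\tau}=\exp\big(N(\frac12v(Z_\tau)+o(1))\big)$. Apply Markov's inequality and sum over $\tau$. □

The condition on the weights will be checked by means of

$$\sum_{E\in\{0,1\}^{n\times n}}e^{-N|E|}=(1+1/n)^{n^2}\le e^n. \tag{2.2}$$

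Our lower bounds come from comparison with a linear assignment problem. A *matching system* is specified by disjoint row sets $I_1,I_2,\dots$, disjoint column sets $J_1,J_2,\dots$, with $b\le\#I_a=\#J_a\le2b$, and a forbidden partial permutation $P_0$, possibly zero. Its members are the partial permutations $R$ with $\langle R,P_0\rangle=0$ that consist of one perfect matching in each block $I_a\times J_a$. They all have the same mass $|R|=h$.

**Lemma 2.3.** *Consider at most $e^{KN}$ matching systems. Suppose that each has a number $\gamma$ and forms $Z_R$, indexed by its members, such that*

$$v(Z_R)=\gamma h,\qquad v(Z_R,Z_{R'})\le\gamma\langle R,R'\rangle,\qquad \gamma,h\ge1/K,\qquad b\ge n^{1/K}.$$

*Put $m=h\sqrt{2\gamma\ln b/\ln n}$. For every $\varepsilon>0$, w.h.p. every system satisfies $\max_RZ_R\ge m-\varepsilon$.*

**Proof.** Fix $A$ as in Lemma 2.1. In the first two steps $B$ is Gaussian, and $M=\max_RZ_R$ refers to one system.

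*Step 1: the mean.* Let $W_R=\sqrt{\gamma/(nN)}\sum g_{ij}R_{ij}$, with independent standard normal $g_{ij}$. We use the greedy bound for Gaussian assignment, as in [9,11]. In each block, let the rows choose in turn their best available allowed column. Complete the last two rows without looking at their values. This is possible because $P_0$ cannot meet both diagonals of a $2\times2$ block.

The maximum of $j$ independent standard normals has mean $\sqrt{2\ln j}-O(1)$. A block of size $p$ therefore yields at least $p\sqrt{2\ln p}-O(p)$ in expectation, and $\mathbb E\max W_R\ge m-o(1)$.

By Lemma 2.1, there is $\zeta=o(1)$ with

$$\mathbb E_B(Z_R-Z_{R'})^2\ge\mathbb E(W_R-W_{R'})^2-\zeta/N.$$

Adding independent centered normals of variance $\zeta/N$ to the $Z_R$ removes the deficit. It raises the expected maximum by at most $\sqrt{2\zeta}$, as there are at most $e^N$ members. The Sudakov–Fernique inequality [14, Theorem 7.2.11] says that a centered Gaussian process with larger increment variances has a larger expected maximum. Thus $\mathbb E_BM\ge m-o(1)$.

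*Step 2: the lower tail.* We need a bound that survives a union over all systems. Following the idea of [12], we use Ehrhard's inequality [6]. Since $M$ is a convex function of a Gaussian vector, it implies that $\phi(x)=\Phi^{-1}(\Pr(M\le x))$ is concave, where $\Phi$ is the standard normal distribution function.

Fix $0<\delta<\varepsilon$. The Gaussian Poincaré inequality gives $\operatorname{Var}M=O(1/N)$, so $\phi(m-\delta)\le0$ for large $n$. The number of members is at most

$$(2b)^{hn}=\exp\big(Nm^2/(2\gamma h)+o(N)\big).$$

A union bound therefore gives $\Pr(M>m+\delta)\le e^{-c\delta N}$, with $c>0$ depending only on $K$. Hence $\phi(m+\delta)\ge\sqrt{c\delta N}$ for large $n$. By concavity,

$$\phi(m-\varepsilon)\le-\frac{\varepsilon-\delta}{2\delta}\sqrt{c\delta N},\qquad\text{so}\qquad \Pr(M\le m-\varepsilon)\le\exp\Big(-\frac{c(\varepsilon-\delta)^2}{8\delta}N\Big).$$

For small $\delta$ this is below $e^{-(K+1)N}$, which proves the lemma for Gaussian $B$.

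*Step 3: general entries.* We use Lindeberg's replacement method [3]. Let $U$ be the minimum over the systems of $\max_RZ_R-m$. With $\lambda=N\ln n$, put

$$\widetilde U=-\frac1\lambda\ln\sum_{\text{systems}}\Big(\sum_Re^{\lambda(Z_R-m)}\Big)^{-1}.$$

Then $|U-\widetilde U|=O(1/\ln n)$. Let $\chi$ be a fixed smooth increasing function that equals $0$ below $-3\varepsilon$ and $1$ above $-2\varepsilon$. The third derivative of $\chi(\widetilde U)$ in one entry of $B$ is $O(\lambda^2\theta^3)$, where $\theta=\ln^5n/(n\sigma)$.

Replace the entries of $B$ by Gaussians one at a time. The first two moments agree, so $\mathbb E_B\chi(\widetilde U)$ changes in total by $O(n^2\lambda^2\theta^3)=o(1)$. It tends to one in the Gaussian case, hence also in general. Thus $U\ge-4\varepsilon$ w.h.p., and $\varepsilon$ is arbitrary. □

**Corollary 2.1.** *For every $\varepsilon>0$, w.h.p. the following holds for every block $I\times J$ with $\#I=\#J=hn\ge\varepsilon n$.*

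*(a) Some perfect matching $R$ of the block has $F(R)\ge2h^{3/2}-\varepsilon$.*

*(b) For every partial permutation $P$ with $|P|\ge\varepsilon$, some perfect matching $R$ of the block has $\langle P,R\rangle=0$ and $F(P,R)\ge h\sqrt{2|P|}-\varepsilon$.*

**Proof.** Apply Lemma 2.3 with one block. For (a), take $Z_R=F(R)$ and $\gamma=2h$. For (b), take $P_0=P$, $Z_R=F(P,R)$ and $\gamma=|P|$. □

## 3. Solutions of the continuation subproblems

Put $\kappa=\sqrt2-1$ and

$$\Psi(s)=2s^{3/2}+2\sqrt{2s}\,(1-s),\qquad0\le s\le1.$$

We show that $\Psi(s)$ is the limiting maximum of $F$ over matrices in $P_n$ with $\|X\|^2\approx s$. Its first term is the value of a best partial permutation with $sn$ ones. Its second term is the interaction of that partial permutation with the remaining mass.

**Theorem 3.1.** *For every $\varepsilon>0$, w.h.p. every substochastic $X$ satisfies*

$$\pm F(X)\le2\sqrt2\,\|X\|\,|X|-\|X\|^3+\kappa^2\|X\|\,|X^{\circ4}|+\varepsilon. \tag{3.1}$$

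*In particular,*

$$\pm F(X)\le2\sqrt2\,\|X\|\,|X|+\varepsilon, \tag{3.2}$$

*and every $X\in P_n$ satisfies*

$$F(X)\le\Psi(\|X\|^2)-\tfrac18\|X\|\,\|X-[X]\|^2+\varepsilon. \tag{3.3}$$

**Proof.** Replacing $A$ by $-A$ exchanges the signs, so we treat $+F$. Fix a large integer $k$.

*Step 1: matrices on a grid.* Let $\mathcal Y$ consist of the matrices $Y$ with entries in $\{0,1/k,\dots,1\}$, with $|Y|\le2$, and with row and column sums at most $\ln^2n$. Then $\#\mathcal Y=e^{O(N)}$. Write

$$Y=\sum_{j=1}^kw_jE_j,\qquad w_j=\frac{k+1-j}k,$$

where the $E_j$ are 0–1 matrices with disjoint supports. Set $Y_0=0$ and

$$Y_j=\sum_{i\le j}w_iE_i,\qquad s_j=\|Y_j\|^2,\qquad D_j=F(Y_j)-F(Y_{j-1}).$$

Since $v(F(Y_i),F(Y_j))=2s_{\min(i,j)}^2$, the $D_j$ are orthogonal with respect to $v$, and $v(D_j)=2(s_j^2-s_{j-1}^2)$. Define

$$u=\sqrt{\|Y\|^2+1/k},\qquad c_j=\min\{1,\sqrt2w_j\},\qquad\beta_j=uc_j.$$

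Then $2\ge u=\beta_1\ge\dots\ge\beta_k\ge k^{-3/2}$.

The form $\sum_{j\le l}D_j/\beta_j$ is determined by $(l,u,E_1,\dots,E_l)$, and $u$ takes $O(n)$ values. By (2.2), Lemma 2.2 applies with the weights $\sum_{j\le l}|E_j|$. Thus w.h.p., for all $Y\in\mathcal Y$ and $l\le k$,

$$\sum_{j\le l}\Big(\frac{D_j}{\beta_j}-\frac{s_j^2-s_{j-1}^2}{\beta_j^2}-|E_j|\Big)\le\frac1k.$$

Multiply by $\beta_l-\beta_{l+1}\ge0$, where $\beta_{k+1}=0$, and sum over $l$. This gives

$$F(Y)\le\sum_j\Big(\frac{s_j^2-s_{j-1}^2}{\beta_j}+\beta_j|E_j|\Big)+\frac2k. \tag{3.4}$$

Since $s_j-s_{j-1}=w_j^2|E_j|$, we have

$$s_j^2-s_{j-1}^2=2u^2w_j^2|E_j|-d_j,\qquad d_j=(u^2-s_{j-1})^2-(u^2-s_j)^2\ge0.$$

The $d_j$ sum to $u^4-k^{-2}$ and $\beta_j\le u$, so $\sum d_j/\beta_j\ge u^3-1/k$. Moreover,

$$\frac{2w_j^2}{c_j}+c_j=2\sqrt2w_j+\big(\max\{0,\sqrt2w_j-1\}\big)^2\le2\sqrt2w_j+\kappa^2w_j^4,$$

because $\kappa w^2-\sqrt2w+1=(1-w)(1-\kappa w)\ge0$ on $[0,1]$. Substitution in (3.4) yields

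$$F(Y)\le2\sqrt2\,u|Y|-u^3+\kappa^2u|Y^{\circ4}|+3/k. \tag{3.5}$$

*Step 2: rounding.* Fix an instance that satisfies (3.5) and has all entries at most $\ln n$ in absolute value. Given a substochastic $X$, round its entries independently to adjacent multiples of $1/k$, so that the result $Y$ has mean $X$. Because the diagonals of $A$ and $B$ vanish, $F$ contains no square of an entry. Hence $\mathbb EF(Y)=F(X)$, where the expectation is over the rounding.

From $\mathbb Ee^{Y_{ij}}\le e^{(e-1)X_{ij}}$ we obtain

$$\Pr(Y\notin\mathcal Y)\le2ne^{e-1-\ln^2n}+e^{(e-3)n}=o(n^{-4}).$$

Since $F(Y)=O(n^4)$ always, this event contributes $o(1)$ to $\mathbb EF(Y)$.

Each of $|Y|$, $\|Y\|^2$ and $|Y^{\circ4}|$ has variance at most $1/n$. As $\operatorname{Var}Y_{ij}\le X_{ij}/k$, their means are within $6/k$ of the corresponding quantities for $X$. Averaging (3.5) now gives (3.1) with error $O(k^{-1/2})+o(1)$, uniformly in $X$.

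*Step 3: consequences.* Inequality (3.2) follows from $|X^{\circ4}|\le\|X\|^2$. For $X\in P_n$, the right side of (3.1) equals

$$\Psi(\|X\|^2)-\kappa^2\|X\|\cdot\frac1n\sum_{i,j}X_{ij}^2(1-X_{ij}^2)+\varepsilon.$$

Now use $w^2(1-w^2)\ge\frac34\min\{w,1-w\}^2$ on $[0,1]$ and $\frac34\kappa^2>\frac18$. □

**Lemma 3.1.** *Fix $s\in(0,1]$ and $\varepsilon>0$. W.h.p. some $X\in P_n$ has $\big|\|X\|^2-s\big|\le\varepsilon$ and $F(X)\ge\Psi(s)-\varepsilon$. For $s=1$, it can be taken in $\Pi_n$.*

**Proof.** The case $s=1$ is Corollary 2.1(a). Otherwise fix a large $k$, and choose $p=sn+O(k)$ such that $k$ divides $n-p$. By Corollary 2.1(a), some matching $P$ of the first $p$ rows and columns has $F(P)\ge2s^{3/2}-o(1)$.

Split the other rows into $k$ equal groups, and do the same for the other columns. In each of the resulting $k^2$ blocks, choose a matching by Corollary 2.1(b). Let $D$ be the sum of these matchings divided by $k$. Then $X=P+D\in P_n$, and

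$$\|D\|^2\le1/k,\qquad F(P,D)\ge\sqrt{2s}\,(1-s)-o(1).$$

By (3.2), $F(D)\ge-2\sqrt{2/k}-o(1)$. The lemma follows from $F(X)=F(P)+2F(P,D)+F(D)$ and $\|X\|^2=p/n+\|D\|^2$. □

Define

$$\Lambda(t)=\max_{0\le s\le1}\{\Psi(s)+t(1-s)\}.$$

We have $\Psi'(s)=\sqrt{2/s}-3\kappa\sqrt s$ and $\Psi''\le-1$. Put $t_c=\Psi'(1)=3-2\sqrt2$. The unique maximizer is

$$s(t)=\begin{cases}1,&t\le t_c,\\[4pt]\left(\dfrac{\sqrt{t^2+12(2-\sqrt2)}-t}{6(\sqrt2-1)}\right)^2,&t>t_c.\end{cases} \tag{3.6}$$

It is positive, and strictly decreasing for $t\ge t_c$. Call $X\in P_n$ a *$\delta$-solution at $t$* if $L_t(X)\ge\max_{P_n}L_t-\delta$.

**Theorem 3.2.** *Let $T$ be a bounded interval.*

*(a) In probability, uniformly for $t\in T$,*

$$\min_{X\in P_n}PL(X;t\sigma)-nt\sigma=-(\Lambda(t)+o(1))\,n\sigma,\qquad\min_{X\in\Pi_n}f(X)=-(2+o(1))\,n\sigma.$$

*For fixed $t$, the ratio of these two quantities tends to one if and only if $t\le3-2\sqrt2$.*

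*(b) For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $\delta$-solution $X$ at any $t\in T$ satisfies*

$$\big|\|X\|^2-s(t)\big|\le\varepsilon,\qquad\|X-[X]\|\le\varepsilon,\qquad F(X)\ge\Psi(\|X\|^2)-\varepsilon.$$

**Proof.** The two limits follow from (2.1), (3.3) and Lemma 3.1, applied on a fine finite grid of values of $s$. Since $\Psi(1)=2$, we have $\Lambda(t)=2$ exactly when $s(t)=1$. This proves (a).

For (b), put $s=\|X\|^2$. W.h.p. $L_t(X)\ge\Lambda(t)-2\delta$, which already gives $F(X)\ge\Psi(s)-2\delta$. Also,

$$\Psi(s)+t(1-s)\le\Lambda(t)-\tfrac12(s-s(t))^2.$$

Together with (3.3), used with $\varepsilon=\delta$, this yields

$$\tfrac12(s-s(t))^2+\tfrac18\sqrt s\,\|X-[X]\|^2\le3\delta.$$

The assertion follows because $s(t)$ is bounded away from zero on $T$. □

Thus a minimizer is nearly integral on about $s(t)n$ rows. The mass of the other rows is spread so thinly that the sum of its squared entries is $o(n)$. For example, $s(1)\approx0.544$ and $s(2)\approx0.283$.

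## 4. Discontinuity of the solution path

As $t$ decreases, the integral part of a minimizer grows. One might expect it to grow by adding assignments to those already made. We show that almost all of them are replaced instead.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. If $X,X'\in P_n$ satisfy*

$$F(X)\ge\Psi(\|X\|^2)-\delta,\qquad F(X')\ge\Psi(\|X'\|^2)-\delta,$$

*then $\langle X,X'\rangle\le\varepsilon$ or $\|X-X'\|\le\varepsilon$.*

**Proof.** We apply Lemma 2.2 to two families, for fixed rational $x,y$. In both, $P$ and $P'$ range over partial permutations.

(i) The forms $xF(P)+yF(C)$, where $C\le P$ is a partial permutation, with weight $|P|$. Each $P$ admits at most $2^n$ choices of $C$.

(ii) The forms $x(F(P)+F(P')-F(P\circ P'))$, with weight $|P|+|P'|-|P\circ P'|$. This is the mass of the union of the supports, and each union arises from at most $3^{2n}$ pairs.

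In both cases (2.2) verifies the condition on the weights. By a diagonal argument, there are events of probability tending to one on which Theorem 3.1 and these bounds hold with error $o(1)$, for each rational $x,y$.

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of instances in these events, with $n\to\infty$, and of pairs $X,X'$ that satisfy the hypothesis with $\delta\to0$ but violate the conclusion. Pass to a subsequence on which all bounded scalar quantities below converge, and write

$$\|X\|^2\to s,\qquad\|X'\|^2\to s',\qquad\langle X,X'\rangle\to a\ge\varepsilon.$$

Then $s,s'>0$. Put $P=[X]$, $P'=[X']$ and $C=P\circ P'$. By (3.3), $\|X-P\|\to0$ and $\|X'-P'\|\to0$. Hence $|P|\to s$, $|P'|\to s'$ and $|C|\to a$.

*Step 1: the integral parts are optimal.* Let $U,V\ge0$, with $U+V$ substochastic and $\|V\|\to0$. For fixed $w\in(0,1)$,

$$2wF(U,V)=F(wU+V)-w^2F(U)-F(V).$$

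Apply (3.2) to the three terms on the right, divide by $2w$, and let $w\to0$ after $n\to\infty$. We obtain

$$\pm F(U,V)\le\sqrt2\,\|U\|\,|V|+o(1). \tag{4.1}$$

Take $U=X\circ P$. The matrix $P-U$ has at most $n$ nonzero entries, so $|P-U|\le\|P-U\|\to0$. By (4.1) and (3.2) with $V=P-U$, we have $F(P)=F(U)+o(1)$. With $V=X-U$, whose mass tends to $1-s$, they give

$$F(X)\le F(U)+2\sqrt{2s}\,(1-s)+o(1).$$

Since $F(X)\ge\Psi(s)-o(1)$, it follows that $\lim F(P)\ge2s^{3/2}$. Likewise, $\lim F(P')\ge2s'^{3/2}$.

*Step 2: the two sizes agree.* Family (i) gives

$$x\lim F(P)+y\lim F(C)\le x^2s^2+2xya^2+y^2a^2+s.$$

By continuity this holds for all real $x,y$. Taking $x=s^{-1/2}$, we get

$$y\lim F(C)\le2ya^2/\sqrt s+y^2a^2.$$

Let $y\to0$ from both sides. Then $\lim F(C)=2a^2/\sqrt s$. The same argument with $P'$ gives $\lim F(C)=2a^2/\sqrt{s'}$. Since $a>0$, we conclude that $s=s'$.

*Step 3: the overlap is full.* We have $\frac12v(F(P)+F(P')-F(C))\to2s^2-a^2$. Family (ii), with $x=s^{-1/2}$, therefore gives

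$$4s-\frac{2a^2}s\le\Big(2s-\frac{a^2}s\Big)+(2s-a).$$

Thus $a\le a^2/s$, that is, $a\ge s$. Then $\|X-X'\|^2\to2s-2a\le0$, a contradiction. □

**Corollary 4.1.** *Fix $t_1<t_2$ with $t_2>3-2\sqrt2$.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., all $\delta$-solutions $X$ at $t_1$ and $X'$ at $t_2$ satisfy $\langle X,X'\rangle\le\varepsilon$.*

*(b) There is $\delta>0$ such that, w.h.p., no finite sequence $X^0,\dots,X^M$ has all of the following properties: $X^0$ is a $\delta$-solution at $t_2$; $X^M$ is a $\delta$-solution at $t_1$; every $X^j$ is a $\delta$-solution at some point of $[t_1,t_2]$; and $\|X^{j+1}-X^j\|\le\delta$ for all $j<M$.*

**Proof.** Put $u_i=\sqrt{s(t_i)}$, so that $u_1>u_2>0$, and let $d=\frac13\min\{u_2,u_1-u_2\}$. By Theorem 3.2(b), Theorem 4.1 applies to all the matrices in question when $\delta$ is small. Moreover, the norms of $\delta$-solutions at $t_i$ are then within $d/2$ of $u_i$.

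In (a), it follows that $\|X-X'\|\ge2d$. For $\varepsilon<d$, this excludes the second alternative of Theorem 4.1.

In (b), we have $\|X^0\|\ge5d/2$ and $\|X^M-X^0\|\ge2d$. If $\delta\le d/2$, some $j$ satisfies $d<\|X^j-X^0\|\le3d/2$. Then

$$\langle X^j,X^0\rangle\ge\|X^0\|\big(\|X^0\|-3d/2\big)>d^2,$$

which contradicts Theorem 4.1 with $\varepsilon=d^2$. □

The length $M$ is unrestricted, so (b) also excludes continuous paths. However fine the schedule of $\mu$, a method with small steps must at some point be worse than the minimum of its current subproblem by a constant multiple of $n\sigma$.

## 5. Quality of the returned solution

For $P\in\Pi_n$, let $r(P)=f(P)/\min_{\Pi_n}f$. By Theorems 3.1 and 3.2, $r(P)=F(P)/2+o(1)$ uniformly in $P$. The Frank–Wolfe gap of $QAP(t\sigma)$ at $P$, divided by $2n\sigma$, is

$$g_t(P)=\max_{Q\in\Pi_n}\big\{F(P,Q)-F(P)+t(1-\langle P,Q\rangle)\big\}\ge0. \tag{5.1}$$

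The stopping test of LagSA is $g_t(P)=0$, which says that $P$ is a KKT point. Following [16], $P$ is a *$q$-surface solution* if $f(P)\le f(Q)$ for every $Q\in\Pi_n$ that differs from $P$ in exactly $q$ rows.

The next lemma provides the permutations that make our bounds sharp.

**Lemma 5.1.** *Fix $r\in(0,1]$ and $\varepsilon>0$. W.h.p. there is $P\in\Pi_n$ with $|F(P)-2r|\le\varepsilon$ such that, for every $Q\in\Pi_n$ and $a=\langle P,Q\rangle$,*

$$F(P,Q)\le2ra+\sqrt2(1-a)+\varepsilon,\qquad F(Q)\le2ra^2+2(1-a)\sqrt{1+a}+\varepsilon.$$

**Proof.** Let $b=\lfloor n^{r^2}\rfloor$, and partition the indices into sets of sizes between $b$ and $2b$. Let $\Gamma$ be the set of permutations preserving each of these sets. Then $\#\Gamma\le e^{(r^2+o(1))N}$. Lemma 2.3 with $\gamma=2$ and $h=1$, together with Lemma 2.2 for $rF(P)$ with weight $r^2$, gives $\max_\Gamma F=2r+o(1)$.

For $P\in\Gamma$ and $Q\in\Pi_n$, put $C=P\circ Q$. Consider the following four forms $W$, each with a number $h'$.

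| $W$ | $v(W)$ | $h'$ |
|---|---|---|
| $F(P,C)-aF(P)$ | $O(1)$ | $0$ |
| $F(C)-a^2F(P)$ | $O(1)$ | $0$ |
| $F(P,Q-C)$ | $1-a$ | $1-a$ |
| $F(Q)-F(C)$ | $2(1-a^2)$ | $1-a$ |

Each satisfies $v(W,F(P))=0$. For fixed $y>0$, Lemma 2.2 applies to $rF(P)+yW$ with weight $r^2+h'$. Indeed, the first two forms are determined by $(P,C)$, with at most $2^n$ choices of $C$ for each $P$. The last two are determined by $(P,Q-C)$, where $|Q-C|=1-a$, so (2.2) applies.

At the maximizer $P$ of $F$ on $\Gamma$, the resulting inequality reduces to

$$yW\le\tfrac12y^2v(W)+h'+o(1).$$

A sufficiently rich finite set of values of $y$ gives $W\le\sqrt{2v(W)h'}+\varepsilon/4$ w.h.p., for all $Q$. Adding the first and third rows proves the first assertion. Adding the second and fourth proves the other. □

**Theorem 5.1.** *Let $\varepsilon>0$.*

*(a) W.h.p., for all $P\in\Pi_n$ and all real $t$,*

$$r(P)\ge\frac{\sqrt2+t-g_t(P)}2-\varepsilon.$$

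*In particular, if LagSA stops at $\mu=t\sigma$ and returns $P$, then $r(P)\ge(\sqrt2+t)/2-\varepsilon$ and $t\le2-\sqrt2+2\varepsilon$.*

*(b) Fix $r\in(0,1]$ and $t\le2r-\sqrt2$. W.h.p. some $P\in\Pi_n$ has $|r(P)-r|\le\varepsilon$ and $g_t(P)\le\varepsilon$.*

**Proof.** By Corollary 2.1(b), every $P$ admits $Q\in\Pi_n$ with $\langle P,Q\rangle=0$ and $F(P,Q)\ge\sqrt2-o(1)$. Inserting this $Q$ in (5.1) proves (a).

For the permutation of Lemma 5.1, the expression in (5.1) is at most $(1-a)(\sqrt2+t-2r)+o(1)$. This proves (b). □

For instance, every permutation that is a KKT point at $\mu=0$ attains $1/\sqrt2-o(1)$ of the optimum. On the other hand, the optimality certificate of [16, Theorem 3.2] requires stopping in the convex range $\mu\ge(4-o(1))n$, so w.h.p. it is never available.

**Theorem 5.2.** *Fix $\alpha\in(0,1]$ and let $q=\lceil\alpha n\rceil$. Then, in probability,*

$$\min\{r(P):P\text{ is a }q\text{-surface solution}\}\longrightarrow\frac1{\sqrt{2-\alpha}}.$$

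**Proof.** Put $a=1-q/n$. For each $P\in\Pi_n$ and each partial permutation $C\le P$ with $|C|=a$, consider the matching system on the rows and columns unused by $C$, with $P$ forbidden. Let $Z_R=F(C+R)-F(C)$. For $x=\langle R,R'\rangle\le1-a$,

$$v(Z_R,Z_{R'})=2(a+x)^2-2a^2\le2(1+a)x,$$

with equality when $R=R'$. So Lemma 2.3 applies with $h=1-a$ and $\gamma=2(1+a)$. Each $C+R$ differs from $P$ in exactly $q$ rows. Hence w.h.p. every $q$-surface solution $P$ satisfies, for all such $C$,

$$F(P)\ge F(C)+2(1-a)\sqrt{1+a}-o(1).$$

The average of $F(C)$ over these $C$ is

$$\frac{(n-q)(n-q-1)}{n(n-1)}F(P)=a^2F(P)+o(1).$$

Therefore $F(P)\ge2/\sqrt{1+a}-o(1)$, which is the lower bound.

For $\alpha=1$, the upper bound is attained by an optimal permutation. For $\alpha<1$, fix $r\in(1/\sqrt{2-\alpha},1]$ and take $P$ from Lemma 5.1. Every $Q$ differing from $P$ in exactly $q$ rows satisfies

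$$F(Q)-F(P)\le2\alpha\sqrt{2-\alpha}\,\big(1-r\sqrt{2-\alpha}\big)+o(1)<0.$$

Thus $P$ is a $q$-surface solution with $r(P)=r+o(1)$. Let $r$ decrease to $1/\sqrt{2-\alpha}$. □

## 6. Conclusions and further discussion

On random instances, Lagrangian smoothing has two thresholds on the scale $\sqrt{n\ln n}$. As $\mu$ decreases, permutations that are approximate KKT points first appear at $t=2-\sqrt2$. They can be asymptotically optimal for the subproblem only from $t=3-2\sqrt2$ on. Before that second threshold, the global minimizers change almost completely over every fixed interval of $t$.

The assumption of zero means is only a normalization. Let $e$ be the all-ones vector, and add multiples of $ee^T-I$ to $A$ and $B$. For $X,Y\in P_n$, this changes $\operatorname{trace}(AXBY^T)$ by a constant plus a term that is w.h.p. $O(n^{3/2})=o(n\sigma)$, uniformly. On $\Pi_n$, the change in $f$ is exactly constant. Theorems 3.2, 4.1, 5.1 and 5.2 therefore also cover uniformly distributed entries and Erdős–Rényi graphs of fixed density. One measures $f$ from its average over $\Pi_n$, and divides $f$ and $\mu$ by the product of the two standard deviations.

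Three questions remain open. First, Theorem 3.2 shows that minimizers are close to permutations for $t\le t_c$, but does not decide when they are exactly integral. Second, Theorem 5.1(b) allows a tolerance in the stopping test, and we have not proved that exact KKT permutations exist for every $t<2-\sqrt2$. Third, Corollary 4.1 concerns global near-minimizers and does not determine the output of LagSA, which works locally. It would be interesting to know whether local continuation reaches the ratio $\sqrt{8/9}$ of [4].
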